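\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\def\X{{\mathbf X}}
\def\cT{{\mathcal T}}
\def\err{\mathrm{err}}
\def\eps{\varepsilon}

\title{Sharp Sampling Thresholds for Hierarchical Clustering\\ from Random Similarities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of all clusters of size at least $n$ in a binary hierarchy on $N$ items, when each pairwise similarity is observed independently with probability $p$ and $n/\log N\to\infty$. Eriksson (2012) stated that $p=O(\log N/n)$ suffices under the Tight Clustering condition. His argument needs a stronger separation property, and we show that no algorithm meets his guarantee without it. Under Tight Clustering alone, exact recovery has a sharp threshold at $p=\sqrt{\log N/n}$. Between $6\log N/n$ and this threshold, the minimax number of misplaced items per cluster has order $1/(np^2)+\sqrt{\log N/(np^2)}$. For separated clusters the sharp threshold is $\log N/n$, which lowers the earlier rate by a factor of up to two. One polynomial-time algorithm attains all three limits, with no assumption on the balance of the tree or on gaps between similarity values.
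\end{abstract}

\section{Introduction}
\label{sec:intro}

Hierarchies of genes, network hosts or documents are usually inferred from pairwise similarities. When measurements are expensive, or were collected by someone else, the analyst may hold only a random subset of them. A basic model for such data is the {\em Tight Clustering} (TC) condition of Eriksson, Dasarathy, Singh and Nowak \cite{active}, under which each item is more similar to the other members of any cluster containing it than to the items outside. This is the hierarchical form of the strict separation property of \cite{bbv}. With complete data, standard linkage methods find the hierarchy; see \cite{dreveton} for a recent treatment.

Prior work shows that $O(N\log N)$ adaptively chosen similarities determine a TC hierarchy on $N$ items, whereas random sampling needs a rate $p$ of order at least $1/n$ to find a cluster of size $n$ \cite{active}. Other guarantees concern adaptive sampling with noise \cite{krishnamurthy}, flat spectral clustering from sampled entries \cite{shamir}, random samples of items \cite{blg}, or comparison queries \cite{kempe,ghosh}. The closest work, and the best bound we know for our setting, is that of Eriksson \cite{eriksson}. His main theorem states that, under TC, single linkage on the observed pairs finds every cluster of size at least $n=\delta N^\beta$ at the rate
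\begin{equation}
\label{eqn:old}
p=\bigl(2\max\{\beta,1-\beta\}+o(1)\bigr)\frac{\log N}{n}.
\end{equation}
The proof uses that {\em every} similarity inside a cluster exceeds {\em every} similarity leaving it. We call such a cluster {\em separated}. Separation agrees with the informal description of TC in \cite{eriksson}, but it does not follow from the definition given there and in \cite{active}. This leaves open the question: {\em How much of a TC hierarchy can be recovered at a given random sampling rate?}

We answer it with one algorithm and matching lower bounds. At rate $(1+\eps)\log N/n$, the algorithm finds every separated cluster of size at least $n$, as well as every split into two parts of size at least $n$, separated or not. At rate $(1+\eps)\sqrt{\log N/n}$, it finds all clusters of size at least $n$. Neither guarantee is possible with $1-\eps$ in place of $1+\eps$. From $6\log N/n$ up to the second threshold, its worst-case error is optimal within a constant factor. The results therefore strengthen the theorem of \cite{eriksson} under the hypothesis that its proof uses, and give the correct rate under the hypothesis that it states. Unlike the bound in \cite{eriksson}, ours are asymptotic in $N$.

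Several ingredients come from earlier work. The link between separated clusters and connectivity of the sample is from \cite{eriksson}, and we use it through the relation between single linkage and spanning trees \cite{gower}. Votes among neighbor lists appear in \cite{blg}, assignment of items to seed clusters in \cite{krishnamurthy}, and reconstruction from triples in \cite{aho,active}. Edge splitting and leave-one-out arguments are standard. Our lower bounds treat items as raters with unknown calibration, a viewpoint familiar from ranking \cite{wang}.

Section~\ref{sec:hier} gives the model and the algorithm. The bounds are in Section~\ref{sec:main}, and Section~\ref{sec:conc} concludes. The longer proofs are in the Appendix.

\section{Hierarchical Clustering and Notation}
\label{sec:hier}

Let $\X$ be a set of $N$ items with symmetric real similarities $s_{x,y}$. Logarithms are natural. Throughout, $N\to\infty$ and $n=n(N)\le N$ is an integer with $n/\log N\to\infty$. This is the range in which the rates above tend to zero.

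\begin{definition}
A \textbf{hierarchical clustering} is a family of nonempty subsets of $\X$, including $\X$, in which any two sets are nested or disjoint.
\end{definition}

The true hierarchy $\cT$ is a binary tree whose leaves are the single items, and its members are called {\em clusters}. A cluster is {\em large} if it has at least $n$ items, and {\em small} otherwise.

\begin{definition}
The \textbf{TC condition} holds if $s_{x,y}>\max(s_{x,z},s_{y,z})$ for every cluster $C$, all distinct $x,y\in C$ and all $z\notin C$. A cluster $C$ is \textbf{separated} if $s_{x,y}>s_{a,z}$ for all distinct $x,y\in C$, all $a\in C$ and all $z\notin C$.
\end{definition}

We say that $a$ {\em prefers} $x$ to $y$ if $s_{a,x}>s_{a,y}$, with ties broken by a fixed order on $\X$. Our upper bounds use TC only through the following consequence:
\begin{equation}
\label{eqn:pref}
\text{a member of a cluster prefers every other member to every nonmember.}
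\end{equation}

\begin{definition}
The \textbf{sampling graph} $G$ contains each pair of items independently with probability $p$. An algorithm sees $G$ and the similarities on its edges, and returns a hierarchical clustering $\widehat\cT$. Its \textbf{error} is
\[
\err=\max_{C\in\cT,\ |C|\ge n}\ \ \min_{\widehat C\in\widehat\cT}\ |C\,\triangle\,\widehat C|.
\]
\end{definition}

Thus $\err=0$ means that every large cluster belongs to the output, which is the goal in \cite{eriksson}. The hierarchy and the similarities are fixed before $G$ is drawn.

To describe the algorithm, fix $\eps\in(0,1]$ and put
\[
\eta=\frac{\eps}{40},\qquad \lambda=\Bigl(1+\frac\eps2\Bigr)\log N,\qquad
k=\Bigl\lceil\frac{\lambda}{\sqrt{\log\lambda}}\Bigr\rceil,\qquad
K=\lceil(1-\eta)\lambda\rceil,\qquad r=\lceil\sqrt\lambda\,\rceil .
\]
Assume $np\ge(1+\eps)\log N$, and let $p_1=\lambda/n$ and $p_2=(p-p_1)/(1-p_1)\ge p-p_1$. Send each edge of $G$ to $G_1$ only, to $G_2$ only, or to both, with probabilities $p_1(1-p_2)/p$, $(1-p_1)p_2/p$ and $p_1p_2/p$. Then $G_1$ and $G_2$ are independent sampling graphs with rates $p_1$ and $p_2$.

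\begin{definition}
The \textbf{short list} and the \textbf{long list} of an item consist of its $k$ and its $K$ most preferred $G_1$-neighbors, respectively (all its neighbors, if it has fewer). A set is \textbf{closed} if it contains the short list of each of its members, and contains every item that is on the long lists of at least $r$ members. A \textbf{seed} is an inclusion-minimal nonempty closed set that has at least $(1-3\eta)n$ items.
\end{definition}

Intersections of closed sets are closed. Hence the minimal nonempty closed sets are disjoint, and they can be found by computing the closure of each single item.

Algorithm~\ref{alg} builds a tree on the seeds, passes the other items down this tree, and orders the items that stop at each node. It runs in polynomial time and only compares similarity values.

\begin{algorithm}[ht]
\caption{- {\tt seedAndOrder}}
\label{alg}
\textbf{Given:} the observed similarities and the parameters $n,p,\eps$.

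\textbf{Clustering Process:}
\begin{enumerate}
\item Split $G$ into $G_1$ and $G_2$, and compute the seeds.

\item Say that a seed $Q$ {\em favors} $Q'$ over $Q''$ if no member of $Q$ prefers one of its $G_1$-neighbors in $Q''$ to one of its $G_1$-neighbors in $Q'$. In each triple of seeds, select the pair in which each favors the other over the third. Build the binary hierarchy on the seeds in which the smallest node containing $Q$ and $Q'$ omits exactly those $Q''$ for which $\{Q,Q'\}$ was selected. (If there are no seeds, or this is not well defined, return $\{\X\}$.)

\item Set $F(\text{root})=\X$. At a node $U$ with children $U_1,U_2$, treat each $x\in F(U)$ as follows.
\begin{enumerate}
\item If $x$ lies in a seed of $U_i$, put $x$ in $F(U_i)$.
\item Otherwise, if $x$ has $G_1$-neighbors in the seeds of $U$, let $U_i$ be the side of the one it prefers most. Put $x$ in $F(U_i)$ unless there is a $G_1$-path $x,a,b$ with $a$ in a seed of $U_i$ and $b$ in a seed of $U_{3-i}$, such that $a$ prefers $b$ to $x$.
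\end{enumerate}
Let $F^-(U)=F(U_1)\cup F(U_2)$. At a leaf, let $F^-(U)=\emptyset$.

\item For each seed $Q$, construct an order $\pi_Q$ on $\X$.
\begin{enumerate}
\item Starting from $Q$, repeatedly add the outer end of the $G_1$-edge of largest similarity that leaves the current set (any item, if no edge leaves). Call this order $\tau_Q$.
\item Form a digraph $D_Q$ on $\X\setminus Q$, with an arc $y\to z$ whenever some $a\in Q$ is $G_2$-adjacent to both and prefers $z$ to $y$.
\item List $Q$ first. Then repeatedly list and delete a strongly connected component of $D_Q$ that no remaining arc leaves. Among such components, take the one containing the earliest item in $\tau_Q$.
\end{enumerate}
\end{enumerate}
\textbf{Output:} for each node $U$, choose a seed $Q\in U$ by a fixed rule, and return the nonempty sets $F^-(U)\cup(P\cap F(U))$, where $P$ ranges over the prefixes of $\pi_Q$, including the empty prefix.
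\end{algorithm}

The sets $F(U_1)$ and $F(U_2)$ are disjoint subsets of $F(U)$, so the output is always a hierarchical clustering.

\subsection{Canonical Subproblem}

Under TC, connectivity of the sample inside a cluster does not ensure that single linkage finds it. Take the tree $(((1,2),3),4)$ with
\[
s_{1,2}=5,\qquad s_{1,3}=4,\qquad s_{1,4}=3,\qquad s_{2,3}=2,\qquad s_{2,4}=s_{3,4}=1.
\]
TC holds. If only $s_{1,3}$ is missing, every cluster is connected in $G$, yet single linkage joins item $4$ to $\{1,2\}$ before item $3$. This is where Proposition~1 of \cite{eriksson} needs separation.

The underlying task is to decide which of two items $y,z$ joins a known cluster $A$ first. TC relates $s_{a,y}$ to $s_{a,z}$ for each $a\in A$, but it does not relate $s_{a,y}$ to $s_{a',z}$ for another $a'\in A$. A direct comparison thus requires a common neighbor, and for $|A|=n$ there is none with probability $(1-p^2)^n$. A hierarchy can contain order $N$ such decisions, which suggests the threshold $np^2=\log N$. Asking for a direct comparison of {\em every} pair would cost a larger constant, and below the threshold most pairs may have none. Step~4 uses chains of comparisons instead.

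\section{Main Results}
\label{sec:main}

The error is measured on the scale
\[
\Delta=\frac1{np^2}+\sqrt{\frac{\log N}{np^2}} .
\]

\begin{theorem}
\label{thm:upper}
Fix $\eps\in(0,1]$ and let $n/\log N\to\infty$. For all sufficiently large $N$, every binary hierarchy with similarities satisfying TC, and every $p\ge(1+\eps)\log N/n$, the output of Algorithm~\ref{alg} has the following properties with probability at least $1-N^{-\eps/4}$.
\begin{enumerate}
\item[(a)] It contains every large cluster that is separated, or has a large sibling, or has two large children.
\item[(b)] If $np^2\ge(1+\eps)\log N$, then $\err=0$.
\item[(c)] If $np\ge6\log N$, then $\err\le400\Delta$.
\end{enumerate}
\end{theorem}

\begin{proof}
We combine Propositions~\ref{prop:seeds}--\ref{prop:order} below. Condition on a graph $G_1$ with the properties in Proposition~\ref{prop:seeds}. Proposition~\ref{prop:place} gives (a). It also gives, for each large $C$, a node $U$ whose seeds lie in $C$ and for which $F^-(U)\subseteq C\subseteq F(U)$. For every set $P$ we then have
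\[
\bigl(F^-(U)\cup(P\cap F(U))\bigr)\,\triangle\,C\ \subseteq\ P\,\triangle\,C .
\]
Apply Proposition~\ref{prop:order} to $C$ and the seed chosen for $U$, and take a union bound over the at most $N$ large clusters. This gives (b) and (c). The total failure probability is at most $N^{-11\eps/40+o(1)}+2N^{-\eps/2}\le N^{-\eps/4}$.
\end{proof}

The first component of the proof locates the seeds in $\cT$. An {\em atom} is either a minimal large cluster, or a small cluster whose sibling is large. The atoms partition $\X$, each has fewer than $2n$ items, and every large cluster is a union of atoms.

We {\em assign} at most three atoms to each item $x$, depending only on $\cT$. One is the atom containing $x$. For the others, start at the smallest large cluster $C(x)$ containing $x$, and walk down to the large child for as long as there is exactly one. If the walk ends at a minimal large cluster, assign that cluster to $x$. Otherwise it ends at a cluster with two large children, and we assign one minimal large cluster inside each child.

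\begin{proposition}
\label{prop:seeds}
With probability at least $1-N^{-11\eps/40+o(1)}$, the following hold in $G_1$.
\begin{enumerate}
\item[(S1)] Every seed lies in an atom, and every large cluster contains a seed.
\item[(S2)] For distinct seeds $Q,Q'$, fewer than $8n/\lambda$ members of $Q$ have no neighbor in $Q'$.
\item[(S3)] If a seed $Q$ lies in an atom assigned to $x$, then $x$ has a neighbor in $Q$. Moreover, for every other seed $Q'$ there is a path $x,a,b$ with $a\in Q$ and $b\in Q'$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Section~\ref{app:seeds}.
\end{proof}

Given these properties, Steps~2 and~3 succeed deterministically.

\begin{proposition}
\label{prop:place}
Assume (S1)--(S3). For every large cluster $C$, the set $U$ of seeds contained in $C$ is a node of the tree built in Step~2, and $F^-(U)\subseteq C\subseteq F(U)$. Furthermore, conclusion (a) of Theorem~\ref{thm:upper} holds.
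\end{proposition}

\begin{proof}
Neighbors and paths refer to $G_1$. Call a cluster {\em coarse} if it is large or is an atom. By (S1), each seed is inside or disjoint from each coarse cluster $C$. Write $U(C)$ for the set of seeds inside $C$. Since seeds have at least $(1-3\eta)n$ items, an atom contains at most two seeds, and any cluster containing two is large. Both children of a nonminimal large cluster are coarse. Hence the nonempty sets $U(C)$, together with the single seeds, form a binary hierarchy on the seeds.

{\em Step~2 finds this hierarchy.} Any three seeds can be labeled so that a coarse cluster contains $Q,Q'$ and is disjoint from $Q''$. By \eqref{eqn:pref}, $Q$ and $Q'$ favor each other over $Q''$. By (S2), some member of $Q$ has neighbors in both $Q'$ and $Q''$, so $Q$ does not favor $Q''$ over $Q'$. Likewise $Q'$ does not favor $Q''$ over $Q$. So exactly the correct pair is selected.

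{\em Step~3 places the items correctly.} For a node of the form $U=U(C)$, let $C^+(U)$ and $C^-(U)$ be the largest and smallest coarse clusters with seed set $U$. We show, from the root down, that
\begin{equation}
\label{eqn:F}
F(U)=C^+(U)\qquad\text{and}\qquad F^-(U)\subseteq C^-(U).
\end{equation}
The equality holds at the root, and the inclusion is trivial at a leaf. Suppose that the equality holds at a node $U$ with children $U_1,U_2$. Then $C^-(U)$ is large.

Let $x\in C^+(U)\setminus C^-(U)$. The clusters branching off the tree path from $C^+(U)$ to $C^-(U)$ contain no seed, so they are small. Thus $x$ is in no seed, and the walk that defines its assigned atoms reaches $C^-(U)$. We claim that, for the side $U_i$ chosen in Step~3(b), there is a path $x,a,b$ with $a$ in a seed of $U_i$ and $b$ in a seed of $U_{3-i}$.
\begin{itemize}
\item If $C^-(U)$ has no large child or two large children, then each side has a seed in an atom assigned to $x$, and (S3) gives the path.
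\item If $C^-(U)$ has exactly one large child and $U_i$ is its side, then the walk enters that child, and (S3) again gives the path.
\item If $C^-(U)$ has exactly one large child and $U_i$ is the other side, take a neighbor $a$ of $x$ in the seed of $U_i$. Then $C(a)=C^-(U)$, so (S3) applied to $a$ gives a neighbor $b$ in a seed of the large child.
\end{itemize}
In each case $a,b\in C^-(U)$, so $a$ prefers $b$ to $x$, and $x$ is not passed down. This proves the inclusion in \eqref{eqn:F}.

If $C^-(U)$ is an atom, no node below $U$ has the form $U(C)$, and the induction stops. Otherwise the children of $C^-(U)$ are $C^+(U_1)$ and $C^+(U_2)$. Let $x\in C^+(U_i)$ lie in no seed. The cluster $C^+(U_i)$ is either the atom of $x$ or contains $C(x)$. In both cases it contains a seed in an atom assigned to $x$, so $x$ has a neighbor in a seed of $U_i$. By \eqref{eqn:pref}, Step~3(b) chooses the side $U_i$ and finds no path that blocks $x$. Members of seeds are passed down by Step~3(a). Hence $F(U_i)=C^+(U_i)$, which completes the induction and proves the first assertion.

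{\em Conclusion (a).} Let $C$ be large and $U=U(C)$. If its sibling is large, then $C=C^+(U)=F(U)$. If both its children are large, then $C=F^-(U)$. Both sets are in the output.

Finally, let $C$ be separated. A connected component of the graph induced on a closed set is itself closed, so each seed is connected by minimality. Any two seeds are adjacent by (S2), and every $x\in C$ has a neighbor in a seed inside $C$ by (S3). Thus $G_1[C]$ is connected. For a seed $Q\subseteq C$, separation now implies that $\tau_Q$ lists all of $C$ before any other item. By \eqref{eqn:pref}, no arc of $D_Q$ leaves $C\setminus Q$. As long as part of $C\setminus Q$ remains in Step~4(c), that part therefore contains an eligible component, and it takes priority over all components outside $C$. So $C$ is a prefix of $\pi_Q$ and belongs to the output.
\end{proof}

It remains to control the order within each node. The members of a seed may rank the other items in very different ways, since they need only agree on the cluster boundaries. We use H\"older's inequality to reduce the calculation to the case of identical rankings.

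\begin{proposition}
\label{prop:order}
Fix $G_1$, a cluster $C$ and a seed $Q\subseteq C$. Let $P$ consist of the first $|C|$ items of $\pi_Q$. For large $N$, each of the following holds with probability at least $1-N^{-1-\eps/2}$ over $G_2$.
\begin{enumerate}
\item[(i)] If $np^2\ge(1+\eps)\log N$, then $P=C$.
\item[(ii)] If $np\ge6\log N$, then $|P\,\triangle\,C|\le400\Delta$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Section~\ref{app:order}.
\end{proof}

\subsection{Sampling Rates Required by Any Algorithm}

Each part of Theorem~\ref{thm:upper} has a converse. The algorithm below may be randomized, may use the numerical values of the similarities, and has no limit on its running time.

\begin{theorem}
\label{thm:lower}
Fix $\eps\in(0,1)$, and let $n\le N/2$ and $n/\log N\to\infty$. For every algorithm, the following hold as $N\to\infty$.
\begin{enumerate}
\item[(a)] If $np\le(1-\eps)\log N$, then $\Pr(\err=0)=o(1)$ on some instance in which all clusters are separated.
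\item[(b)] If $np^2\le(1-\eps)\log N$, then $\Pr(\err=0)=o(1)$ on some TC instance.
\item[(c)] If $np^2\le(1-\eps)\log N$ and $np\ge\log N$, then $\Pr(\err\ge\Delta/400)\ge4/5-o(1)$ on some TC instance.
\end{enumerate}
\end{theorem}
\begin{proof}
See Section~\ref{app:lower}.
\end{proof}

At the rate \eqref{eqn:old} we have $np^2\to0$. Part (b) therefore shows that Theorems~3.1--3.3 of \cite{eriksson} fail under TC as defined there, and that changing the algorithm cannot repair them. Under separation, Theorem~\ref{thm:upper}(a) removes the factor $2\max\{\beta,1-\beta\}$ from \eqref{eqn:old}, and Theorem~\ref{thm:lower}(a) shows that nothing more can be gained.

For example, take $n=\lfloor\delta N\rfloor$ with fixed $\delta\le1/2$. The threshold for exact recovery, in expected number of observed similarities, is asymptotic to
\[
\frac{N\log N}{2\delta}\quad\text{under separation},\qquad\qquad
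\frac{N^{3/2}\sqrt{\log N}}{2\sqrt\delta}\quad\text{under TC}.
\]
The smallest rate allowed in Theorems~3.2 and~3.3 of \cite{eriksson} is $6\log N/n$. At that rate, under TC alone, Algorithm~\ref{alg} finds every large cluster up to $O(n/\log^2N)$ items, and this order is optimal.

\section{Conclusions}
\label{sec:conc}

Random sampling distinguishes two clustering assumptions that linkage methods handle equally well on complete data. Exact recovery has threshold $np=\log N$ under separation, and $np^2=\log N$ under TC. The extra measurements serve only to order the small branches that attach to large clusters, and below the second threshold the resulting error has order $\Delta$. We have not optimized the constants in Theorem~\ref{thm:upper}(c), or the value of $N$ at which the bounds take effect. The corresponding thresholds when some observed similarities violate TC are not addressed here.

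\section{Appendix}

Besides the usual multiplicative Chernoff bounds, we use the following form. If $Y$ is binomial with mean $\mu$, then $e^{-\mu}(e\mu/j)^j$ bounds $\Pr(Y\ge j)$ for $j\ge\mu$, and bounds $\Pr(Y\le j)$ for $0<j\le\mu$.

We also use Janson's inequality \cite[Theorem~2.18]{jlr}. Retain the elements of a finite set independently, and let $\Gamma$ be a nonempty family of nonempty subsets. Let $\mu$ be the expected number of fully retained members of $\Gamma$. Let $\overline D$ be the sum, over ordered pairs of intersecting members (equal pairs included), of the probability that both are fully retained. Then the probability that no member is fully retained is at most $\exp(-\mu^2/\overline D)$.

\subsection{Lemma~\ref{lem:word}}

Let $w$ be a binary word with $c$ ones. We record how it differs from the sorted word $1\cdots10\cdots0$ by the sets
\[
I=\{u\ge1: w_{c-u+1}=0\},\qquad J=\{v\ge1:w_{c+v}=1\}.
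\]
They have equal size. For a given length, the triple $(c,I,J)$ determines $w$.

\begin{lemma}
\label{lem:word}
Retain each position of $w$ independently with probability $\theta\in(0,1]$. Let $f(w)$ be the probability that no retained zero precedes a retained one. Then
\[
f(w)\le\prod_{u\in I}e^{-\phi(u)}\prod_{v\in J}e^{-\phi(v)},\qquad\text{where }\ \phi(u)=\min\Bigl\{\frac{\theta^2u}{14},\frac\theta4\Bigr\}.
\]
\end{lemma}

\begin{proof}
Let $d=|I|=|J|$. The case $d=0$ is trivial.

Suppose $d\theta\ge1$, and let $y=e^{-d\theta/2}\le e^{-1/2}$. The event requires that all zeros recorded by $I$, or all ones recorded by $J$, be discarded. Hence $f(w)\le1-(1-y^2)^2=2y^2-y^4$. This is at most $y$, because $y-2y^2+y^4=y(1-y)(1-y-y^2)\ge0$. The claim follows from $\phi\le\theta/4$.

Suppose $0<d\theta<1$, and let $\ell=\lfloor3/\theta\rfloor+1$. Number the zeros from the left and the ones from the right. Let $\Gamma$ consist of the pairs ($i$th zero, $j$th one) with $i,j\le\ell$ in which the zero comes first. The zero recorded by $u\in I$ has some index $i\le d$, and it precedes exactly $u+i-1$ ones. It therefore lies in $\min\{u,\ell-i+1\}$ pairs of $\Gamma$ with $j\ge i$. If the pair with $j=i$ is counted with weight one half, this number is still at least $\min\{u/2,2/\theta\}$. The symmetric count applies to each $v\in J$ and the pairs with $i\ge j$. Thus
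\[
|\Gamma|\ge\sum_{u\in I}\min\{u/2,2/\theta\}+\sum_{v\in J}\min\{v/2,2/\theta\}.
\]
Each pair meets at most $2(\ell-1)$ others. So $\mu=\theta^2|\Gamma|$ and $\overline D\le\mu(1+2(\ell-1)\theta)\le7\mu$. Janson's inequality gives $f(w)\le\exp(-\theta^2|\Gamma|/7)$, which suffices because $2/7>1/4$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:seeds}}
\label{app:seeds}

All edges in this section belong to $G_1$. Implied constants may depend on $\eps$, and all estimates are uniform over instances.

\subsubsection{Large Clusters Are Closed}

Since $k=o(\lambda)$, an item $x$ has fewer than $k$ neighbors in $C(x)$ with probability at most $e^{-(1-o(1))\lambda}$. So, except with probability $N^{-\eps/2+o(1)}$, every $x$ has at least $k$ neighbors in $C(x)$. By \eqref{eqn:pref}, each large cluster then contains the short lists of its members.

Now fix a cluster $C$ of size $m\ge n$, an item $y\notin C$, and a set $R$ of $r$ members of $C$. If $y$ is on all their long lists, then each member of $R$ is adjacent to $y$ and has at most $K-1\le(1-\eta)mp_1$ neighbors in $C\setminus R$. These $2r$ events are independent. As $m-r\ge(1-\eta/2)m$, each of the degree events has probability at most $e^{-\eta^2mp_1/8}$. Summing over $R$ gives at most
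\[
\bigl(mp_1e^{-\eta^2mp_1/8}\bigr)^r\le e^{-\eta^2\lambda r/16}=N^{-\omega(1)}.
\]
After a union bound over $C$ and $y$, all large clusters are closed.

\subsubsection{Closed Sets in Atoms Cannot Be Small}

The seeds depend on the edges at $x$, which (S3) also concerns. To remove this dependence, call a subset of $\X\setminus\{x\}$ {\em $x$-closed} if it is closed in the graph $G_1-x$ with list lengths $k-1$ and $K-1$. These lists are contained in the original ones. Hence $Q\setminus\{x\}$ is $x$-closed whenever $Q$ is closed.

We claim that, outside a further event of probability $N^{-\omega(1)}$, for every $x$ and every atom $A$,
\begin{equation}
\label{eqn:size}
\text{every nonempty $x$-closed }Q\subseteq A\text{ has }|Q|\ge\min\{|A|,n\}-3\eta n .
\end{equation}
Consider a possible counterexample $Q$ of size $s$.

{\em Case $s\le n/\log\lambda$.} All degrees in $G_1$ are at least $k$, so each member of $Q$ has at least $k-1$ neighbors in $Q$. Thus $s\ge k$, and $Q$ spans at least $s(k-1)/2$ edges. For a fixed set, this has probability at most $(esp_1/(k-1))^{s(k-1)/2}$. For large $N$,
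\[
\frac{esp_1}{k-1}\le3\,\frac sn\sqrt{\log\lambda}\le3\Bigl(\frac sn\Bigr)^{1/2}\le\Bigl(\frac sn\Bigr)^{1/3}.
\]
An atom has at most $(2en/s)^s\le(n/s)^{2s}$ subsets of size $s$. The total probability over all atoms is therefore at most
\[
N\sum_{k\le s\le n/\log\lambda}(s/n)^{s((k-1)/6-2)}\le N\sum_{s\ge k}e^{-sk}=N^{-\omega(1)}.
\]

{\em Case $s>n/\log\lambda$.} Fix $x$, $A$ and $Q$, and let $Z=A\setminus(Q\cup\{x\})$. Then $s\le(1-3\eta)n$ and $3\eta n-1\le|Z|\le2n$. Except with probability $e^{-\Omega(\lambda s)}$, both of the following hold.
\begin{itemize}
\item The degrees in $G_1[Q]$ sum to at most $(1-5\eta/2)\lambda s$. Indeed, the sum is twice a binomial variable and has mean at most $(1-3\eta)\lambda s$.
\item At most $\eta s/2$ members of $Q$ have fewer than $\eta\lambda$ neighbors in $Z$. Indeed, each member has so few independently, with probability $e^{-\Omega(\lambda)}$.
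\end{itemize}
There are at most $N^24^n$ choices of $(x,A,Q)$, and $\lambda s/n\to\infty$. So these statements hold for all choices with probability $1-N^{-\omega(1)}$.

By the first statement, at least $\eta s$ members have at most $(1-3\eta/2)\lambda$ neighbors in $Q$. By the second, at least $\eta s/2$ of these also have at least $\eta\lambda$ neighbors in $Z$. Neighbors in $A$ are preferred to all others, so the long list of such a member in $G_1-x$ has at least
\[
\min\{K-1-(1-3\eta/2)\lambda,\ \eta\lambda\}\ge\eta\lambda/3
\]
entries in $Z$. This gives at least $\eta^2\lambda s/6>2nr$ entries in total. Some item of $Z$ is then on $r$ of the lists, so $Q$ is not $x$-closed. This proves \eqref{eqn:size}.

We can now deduce (S1). A minimal large cluster is closed, so it contains a minimal nonempty closed set. That set has at least $k+1$ items. Deleting any one item $x$ and applying \eqref{eqn:size} shows that it is a seed. Next, by minimality, every seed is inside or disjoint from each large cluster. Every atom is a large cluster or a difference of two large clusters, so a seed that meets an atom lies in it.

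\subsubsection{Neighbors in the Seeds}

Let $Z$ and $M$ be disjoint sets, each contained in an atom, with $|Z|\ge8n/\lambda$ and $|M|\ge n/2$. The probability that no edge joins them is at most $e^{-4n}$. There are at most $N^22^{4n}$ such pairs. Hence, with probability $1-N^{-\omega(1)}$,
\begin{equation}
\label{eqn:edge}
\text{every such pair $Z,M$ is joined by an edge.}
\end{equation}
This gives (S2).

For (S3), fix $x$ and condition only on $G_1-x$. Let $\mathcal M_x$ be the family of those minimal nonempty $x$-closed sets that lie in an atom and have at least $(1-6\eta)n$ items. Its members are disjoint, and each atom contains at most two. The edges at $x$ are independent of this family. Consider two bad events.
\begin{itemize}
\item The item $x$ has fewer than $k$ neighbors in some $M\in\mathcal M_x$ that lies in an atom assigned to $x$. There are at most six such sets, so the probability is at most
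\[
6e^{-(1-6\eta-o(1))\lambda}\le N^{-1-11\eps/40+o(1)}.
\]
\item For some distinct $M,M'\in\mathcal M_x$, the set of members of $M$ with no neighbor in $M'$ has size below $8n/\lambda$ and contains at least $k$ neighbors of $x$. The probability is at most $N^2(8e/k)^k=N^{-\omega(1)}$, because $k\log k/\lambda\to\infty$.
\end{itemize}
Exclude these events for all $x$ by a union bound, and assume the properties already proved. By \eqref{eqn:size}, every seed contains a member of $\mathcal M_x$. Let $Q$ be a seed in an atom assigned to $x$, and let $M\subseteq Q$ be such a member. Then $x$ has at least $k$ neighbors in $M$. For any other seed $Q'$, take a member $M'\subseteq Q'$. By \eqref{eqn:edge} and the exclusion of the second event, one of these $k$ neighbors is adjacent to $M'$. This proves (S3). The failure probabilities sum to at most $N^{-11\eps/40+o(1)}$. \qed

\subsection{Proof of Proposition~\ref{prop:order}}
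\label{app:order}

Write $q=|Q|\ge(1-3\eta)n$, $C'=C\setminus Q$ and $m=|C'|$. We use $f$ and $\phi$ from Lemma~\ref{lem:word} with $\theta=p_2$.

\subsubsection{Reduction to a Single Ranking}

Call $W\subseteq\X\setminus Q$ {\em stable} if no arc of $D_Q$ leaves it. For an integer $t\ge1$, let
\[
\mathcal W_t=\{W\subseteq\X\setminus Q:\ |W\setminus C'|\ge t,\ \ |C'\setminus W|\ge t\}.
\]
We claim that if $|P\setminus C|\ge t$, then $\mathcal W_t$ contains a stable set. Since $|P|=|C|$, we have $P\setminus Q\in\mathcal W_t$. This set consists of the first several components listed in Step~4(c), possibly with part of the next component $Z$. Every initial union of whole components is stable. The set $C'$ is stable by \eqref{eqn:pref}, so $Z$ is inside $C'$ or disjoint from it. In the first case remove the part of $Z$, and in the second add the rest of $Z$. Neither change decreases $|W\setminus C'|$ or $|C'\setminus W|$, which proves the claim.

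For $a\in Q$, let $w_a(W)$ be the indicator word of $W$, with $\X\setminus Q$ listed in the preference order of $a$. Distinct members of $Q$ have independent edges to $\X\setminus Q$, so
\[
\Pr(W\text{ is stable})=\prod_{a\in Q}f(w_a(W)).
\]
For every $a\in Q$, the set $C'$ occupies the first $m$ positions. Thus each $w_a$ maps $\mathcal W_t$ bijectively onto the same set $\mathcal V_t$, consisting of the words with at least $t$ zeros in the first $m$ positions and at least $t$ ones after them. H\"older's inequality gives
\begin{equation}
\label{eqn:holder}
\Pr(|P\setminus C|\ge t)\le\sum_{W\in\mathcal W_t}\prod_{a\in Q}f(w_a(W))
\le\prod_{a\in Q}\Bigl(\sum_{W\in\mathcal W_t}f(w_a(W))^q\Bigr)^{1/q}
=\sum_{w\in\mathcal V_t}f(w)^q .
\end{equation}
Every $w\in\mathcal V_t$ has $|I|=|J|\ge t$. Indeed, if $c\ge m$ then $I$ records all zeros in the first $m$ positions, and otherwise $J$ records all ones after them.

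\subsubsection{Exact Recovery}

Suppose $np^2\ge(1+\eps)\log N$. Since $n/\log N\to\infty$, we have $p_2=(1-o(1))p$ and $qp_2/\log N\to\infty$.

Each $w\in\mathcal V_1$ has a zero before a one, so $f(w)\le e^{-p_2^2}$. Its first zero is at position $c-\max I+1\le m$, and its last one is at position $c+\max J>m$. Given $I$ and $J$, the number of possible values of $c$ is therefore at most
\[
\max I+\max J\le2\prod_{u\in I}u\prod_{v\in J}v .
\]
Write $f^q=f^{(1-\eta)q}f^{\eta q}$, and apply Lemma~\ref{lem:word} to the second factor. Summing over $I$ and $J$ gives
\[
\sum_{w\in\mathcal V_1}f(w)^q\le2e^{-(1-\eta)qp_2^2}\prod_{u=1}^N\bigl(1+ue^{-\eta q\phi(u)}\bigr)^2 .
\]
The product is $1+o(1)$, since
\[
\sum_{u=1}^Nue^{-\eta q\phi(u)}\le\sum_{u\ge1}ue^{-\eta qp_2^2u/14}+N^2e^{-\eta qp_2/4}=o(1).
\]
Finally, $(1-\eta)qp_2^2\ge(1-4\eta-o(1))(1+\eps)\log N\ge(1+4\eps/5-o(1))\log N$. With \eqref{eqn:holder}, this proves (i).

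\subsubsection{Approximate Recovery}

Suppose $np\ge6\log N$. By (i), we may assume $np^2\le2\log N$. We have $p_2\ge3p/4$ and $q\ge37n/40$. Hence $qp_2/4\ge1.04\log N$ and $qp_2^2/14\ge\rho$, where $\rho=np^2/30$. By Lemma~\ref{lem:word}, the right side of \eqref{eqn:holder} is at most $(N+1)\Sigma^2$, where
\[
\Sigma=\sum_{I\subseteq\{1,\dots,N\},\ |I|\ge t}\ \prod_{u\in I}\bigl(e^{-\rho u}+N^{-1.04}\bigr).
\]
Expand the product. Each term takes the first summand on a set $I_1$ and the second on a set $I_2$, and one of these sets has size at least $t/2$.

The total weight of all sets $I_1$ is $\prod_u(1+e^{-\rho u})\le e^{1/\rho}$. If $|I_1|\ge t/2$, its elements sum to at least $t^2/8$, so these sets have total weight at most
\[
e^{-\rho t^2/16}\prod_u(1+e^{-\rho u/2})\le e^{2/\rho-\rho t^2/16}.
\]
The total weight of all sets $I_2$ is at most $\sum_{j\ge0}N^{-0.04j}\le2$, and those with $|I_2|\ge t/2$ contribute at most $2N^{-t/50}$. Therefore
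\[
\Sigma\le2e^{2/\rho}\bigl(e^{-\rho t^2/16}+N^{-t/50}\bigr).
\]
Take $t=\lceil200\Delta\rceil$. Then
\[
\frac{\rho t^2}{16}\ge80\Bigl(\frac1{np^2}+\log N\Bigr),\qquad
\frac{t\log N}{50}\ge\frac{4\log N}{np^2}+2\sqrt2\,\log N .
\]
For large $N$, both exceed $2/\rho+2\log N$, so $\Sigma\le4N^{-2}$. Except with probability $O(N^{-3})$, we obtain $|P\,\triangle\,C|=2|P\setminus C|\le2(t-1)\le400\Delta$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

We construct random instances, independent of $G$, that satisfy the required condition with probability $1-o(1)$. A bound on the average success probability then gives a fixed hard instance.

Give the internal nodes of a rooted tree integer heights that strictly increase toward the root, and let $s_{x,y}$ be minus the height of the lowest common ancestor of $x$ and $y$. Every cluster is then separated. This remains true after a number in $[0,1)$ is added to each similarity.

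Our trees contain up to $\lfloor N/(2n)\rfloor=\Omega(N/n)$ disjoint {\em blocks}. Each block has a {\em core} of $n$ items, with a fixed binary tree and fixed heights, and at most $\eps n/2$ further items. The blocks and the leftover items are joined by a fixed binary tree, whose fixed heights exceed all heights inside the blocks. Only the interiors of the blocks are random.

\subsubsection{Separated Instances}

Use $\lfloor N/(2n)\rfloor$ blocks. In each, the further items are $y$ and $z_1,\dots,z_L$, where $L=\lfloor\eps n/2\rfloor-1$. Give $y$ a fixed, sufficiently large height $h$. Give $z_j$ the height $h-j$ or $h+j$, according to an independent fair bit. Attach these items to the core one at a time in order of height, each at a node of its own height.

In the first case, some large cluster contains the core and $z_j$ but not $y$. In the second, some large cluster contains the core and $y$ but not $z_j$. A hierarchical clustering cannot contain sets of both kinds. So the output determines a guess for each bit, and all guesses are right if $\err=0$.

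Call $z_j$ {\em hidden} if it has no neighbor in its block, and let $H$ be the total number of hidden items. The bit of $z_j$ affects only the similarities between $z_j$ and its block. Given the observations, the hidden bits are thus independent and fair, and $\Pr(\err=0)\le\mathbb E\,2^{-H}$. Since $p=o(1)$,
\[
\mathbb EH\ge\Omega(N)(1-p)^{(1+\eps/2)n}\ge N^{\eps/2-o(1)}.
\]
The probability that two given items are both hidden is at most $(1-p)^{-1}$ times the product of their individual probabilities. By Chebyshev's inequality, $H\to\infty$ in probability. This proves (a).

\subsubsection{Exact Recovery under TC}

A {\em switch} is a node of some height $h$ with three children $A,B_1,B_2$, where $A$ contains the core. We make it binary by adding the cluster $A\cup B_1$. Let $\gamma=N^{-3}$. Independently for each switch and each $a\in A$, draw $\xi_a$ uniformly from $[0,1)$, and set
\[
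s_{a,z}=
\begin{cases}
-h+\bigl((\xi_a+\gamma)\bmod1\bigr),& z\in B_1,\\
-h+\xi_a,& z\in B_2.
\end{cases}
\]
Similarities between $B_1$ and $B_2$ remain $-h$. With probability at least $1-1/N$, every $\xi_a$ is below $1-\gamma$, and then TC holds. Indeed, the original clusters remain separated. For the added cluster $A\cup B_1$, each $a\in A$ is strictly more similar to $B_1$ than to $B_2$, and each $z\in B_1$ is strictly more similar to $A$ than to $B_2$. The other required inequalities follow from the heights. Note that each of the two displayed values, seen alone, is uniform on $[-h,-h+1)$.

Let $t=o(n)$ be a positive integer, and use $\lfloor N/(2n)\rfloor$ blocks. In each, stack $\lfloor\eps n/(4t)\rfloor$ switches at fixed heights. At each switch, $A$ is the part of the block built so far, and $B_1,B_2$ are two fixed new sets $B,B'$ of size $t$, in an order given by an independent fair bit. There are $\Omega(N/t)$ switches in all.

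A set at distance less than $t/2$ from $A\cup B$ and a set at distance less than $t/2$ from $A\cup B'$ intersect, and neither contains the other. So the output again determines a guess for each bit, and all guesses are right if $\err<t/2$.

Call a switch {\em hidden} if no $a\in A$ has neighbors in both $B$ and $B'$. At a hidden switch, each $a$ reveals at most one of its two values, so the law of the observations does not depend on the bit. If $H$ switches are hidden, then $\Pr(\err<t/2)\le\mathbb E\,2^{-H}$. Distinct switches involve disjoint sets of pairs. They are therefore hidden independently, each with probability at least
\begin{equation}
\label{eqn:hidden}
(1-t^2p^2)^{(1+\eps/2)n},
\end{equation}
provided that $tp\le1$. For $t=1$ and $np^2\le(1-\eps)\log N$, we get $\mathbb EH\ge N^{\eps/2-o(1)}$. Hence $\mathbb E\,2^{-H}\le e^{-\mathbb EH/2}=o(1)$, which proves (b).

\subsubsection{Error below the Threshold}

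First suppose $1/(np^2)\le\log N$, so that $\Delta\le2\sqrt{\log N/(np^2)}$. Use the preceding construction with
\[
t=\max\Bigl\{1,\Bigl\lfloor\tfrac12\sqrt{\log N/(np^2)}\Bigr\rfloor\Bigr\}\ge\Delta/8 .
\]
The case $t=1$ was treated above. If $t\ge2$, then $nt^2p^2\le\frac14\log N$, so \eqref{eqn:hidden} is at least $N^{-3/8-o(1)}$. Also $t\le\sqrt n$, because $np\ge\log N$. Hence $\mathbb EH\ge N^{1/8-o(1)}$. In both cases, $\err\ge t/2\ge\Delta/16$ with probability $1-o(1)$.

Now suppose $1/(np^2)>\log N$, so that $\Delta\le2/(np^2)$. Let $L=\lfloor1/(20np^2)\rfloor$. Then $L\to\infty$ and $L=o(n)$. Use one block with one switch, whose child $A$ is the core. Send each of $z_1,\dots,z_L$ to $B_1$ or $B_2$ by an independent fair bit. Both sets are nonempty with probability $1-o(1)$. Within each set, attach the items in order of index, with $s_{z_i,z_j}=-\max\{i,j\}$. Give the switch a fixed height greater than $L$ and than the height of the core.

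Call $z_j$ {\em hidden} if it is adjacent to no other $z_i$ and shares no neighbor in $A$ with another $z_i$. This fails with probability at most $Lp+Lnp^2\le1/10$. By Markov's inequality, the number $H$ of hidden items is at least $L/2$ with probability at least $4/5$.

Condition on such a graph $G$. An observed value that involves the bit of a hidden item uses a variable $\xi_a$ that occurs in no other observed value. So the hidden bits are independent of the observations, and the large cluster $A\cup B_1$ meets the hidden items in a uniformly random subset. The sets of the output have at most $2H$ distinct intersections with the hidden items, since these intersections are nested or disjoint. By Hoeffding's inequality, the probability that one of them is within distance $H/4$ of the random subset is at most $2He^{-H/8}=o(1)$. Therefore $\err\ge L/8\ge\Delta/400$ with probability at least $4/5-o(1)$. This proves (c). \qed

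\end{document}
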